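# On Indicator Constraints in the Original Space: Projection Can Make Branch-and-Cut Exponentially Longer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonami, Lodi, Tramontani and Wiese project the variable copies out of the disjunctive formulations of job shop scheduling and of the traveling salesman problem with time windows (TSPTW). They propose to combine the projected formulations with aggressive cutting and bound reduction. The projection preserves the continuous relaxation, but we show that it can be exponentially expensive for branch-and-cut.

For both problems we construct instances with $N$ disjunctions and $O(N^2)$-bit data on which $O(N)$ lift-and-project cuts prove optimality in the lifted formulation. In the original space every branch-and-cut proof has size $2^{\Omega(N)}$. This holds with arbitrary split branching, local split cuts and bound reductions, provided that no new variables or dominance arguments are used. Keeping the copies of $k$ disjunctions lowers the bound by at most a factor $2^k$. For job shop with polynomially bounded processing times, we separate polynomial size from size $2^{N^{\Omega(1)}}$ when branching is on single indicators.

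## 1. Introduction

Scheduling and routing models are largely made of implications of the form

$$[z=1]\implies[s_j\ge s_i+t],$$

where $s_i,s_j$ are bounded start times and $z$ is a binary indicator. Disjunctive programming [1,5] describes the convex hull of such a constraint by means of copies of $s_i$ and $s_j$. Bonami, Lodi, Tramontani and Wiese [4] eliminate the copies for *complementary* pairs of implications, which occur in job shop scheduling. They give a corresponding relaxation for *almost complementary* pairs, which occur in the TSPTW.

In these two applications the elimination appears to be free. Each disjunction needs only a constant number of inequalities, and the bound does not change. Since that bound is still weak, [4, Sections 5.2 and 6] proposes to add lift-and-project cuts, propagation, and cuts and bound reductions inside the search tree. We ask how far this program can go.

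*Paper Contribution.* For both applications we construct instances with $N$ disjunctions, $O(N)$ variables and integer data of $O(N^2)$ bits that have the following properties (Theorems 1 and 2).

- With the copies, $O(N)$ lift-and-project cuts prove optimality, without branching.
- Without them, branch-and-cut needs $2^{\Omega(N)}$ steps, whatever splits, local convex hulls and bound reductions it uses. Enumeration takes $2^N$ steps, so the exponent is optimal up to a constant.
- A proof of polynomial size requires a constant fraction of the disjunctions to keep their copies.

The lower bounds do not cover dominance arguments or other auxiliary variables. Theorem 3 shows that a separation persists for job shop with polynomially bounded data, if branching is restricted to single indicators.

*Paper Organization.* Section 2 defines the formulations and the proofs, and reviews earlier work. Section 3 develops the lower-bound method. Section 4 applies it to the two problems, and Section 5 concludes.

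## 2. Disjunctive Formulations and Branch-and-Cut

### 2.1. The lifted and the projected formulation

We use the models of [4, Section 5].

In the TSPTW we seek a cheapest Hamiltonian path from $p$ to $q$. There are degree equations and time windows, and each arc has the implication $z_{ij}=1\Rightarrow s_j\ge s_i+t_{ij}$. Opposite arcs satisfy $z_{ij}+z_{ji}\le1$.

In the job shop we minimize the makespan, which we treat as one more coordinate of $s$. A job need not visit every machine. Consecutive operations of a job satisfy linear precedence constraints. Each pair of operations on a machine has an indicator that selects their order. Start times lie between $0$ and a fixed upper bound on the optimal makespan.

In both cases there are $N$ disjunctions. Each requires $(s_i,s_j)\in S_z$ for two polygons $S_0,S_1$, and has the lifted description

$$(s_i,s_j)=s^0+s^1,\qquad s^0\in(1-z)S_0,\qquad s^1\in zS_1,\qquad 0\le z\le 1. \tag{1}$$

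When $z$ is binary, (1) forces $s^1=z\,(s_i,s_j)$.

For a set $R$ of disjunctions, let $\mathcal F(R)$ be the linear system that uses (1) for the members of $R$ and its projection onto $(s_i,s_j,z)$ for the others. We call it *lifted* if $R$ contains all disjunctions and *projected* if $R=\emptyset$. The latter is the formulation of [4, Corollaries 1–3]. All these systems have the same projection onto $(s,z)$.

Our data are integral, and so is the optimal value $\mathrm{OPT}$. We include the cutoff "objective $\le\mathrm{OPT}-1$" in $\mathcal F(R)$. Proving optimality then means showing that $\mathcal F(R)$ has no solution with binary $z$.

### 2.2. Proofs of optimality

Let $Z$ be the set of indicator vectors of Hamiltonian paths (TSPTW) or of acyclic orderings (job shop). A *candidate* is a point with $s$ integral, $z\in Z$, and copies $s^1=z(s_i,s_j)$ and $s^0=(1-z)(s_i,s_j)$. A *covering pair* consists of two linear inequalities, strict or not, such that every candidate satisfies at least one of them.

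**Definition 1.** A *proof* for $\mathcal F(R)$ consists of a finite binary tree and a family of linear systems without real solutions, called *certificates*. The two edges leaving each inner node carry a covering pair. At each leaf, $\mathcal F(R)$ together with the inequalities on the path from the root must contain a certificate. The *size* of the proof is the number of certificates.

**Observation 1.** Branch-and-cut is a special case. To add a cut $\gamma\ge0$, branch on the pair $(\gamma\ge0,\ \gamma<0)$. Below the second child, branch on the disjunction that justifies the cut. A branch-and-cut tree with $L$ leaves and $L'$ two-term cuts thus gives a proof of size at most $L+2L'$. A cut derived from several such disjunctions at once costs its number of terms.

In particular, Definition 1 covers:

- branching and cutting on arbitrary splits, including splits on start times and on the ternary indicators $z_{ij}-z_{ji}$ of [4];
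- strengthened lift-and-project cuts;
- bound reduction by linear programming, rounding or probing;
- convex hulls recomputed from local bounds.

Inequalities valid for $\operatorname{conv}Z$ are free, and so is the reuse of a certificate.

Our upper bounds use only *lift-and-project cuts*. These are inequalities valid on both faces $z_i=0$ and $z_i=1$ of the current polytope, for some $i$. The following fact is standard.

**Lemma 1.** *Let $Q$ be a polytope on which $0\le z\le1$. If $\gamma\ge0$ holds at all points of $Q$ with $z_1,\dots,z_b$ binary, then it can be derived with fewer than $2^b$ lift-and-project cuts.*

*Proof.* For $\rho\in\{0,1\}^t$ put $\gamma_\rho=\gamma+M\sum_{i\le t}|z_i-\rho_i|$, which is affine on $Q$. If $M$ is large and $t=b$, then $\gamma_\rho\ge0$ holds at every vertex of $Q$. For $t<b$, the function $\gamma_\rho$ equals $\gamma_{\rho0}$ when $z_{t+1}=0$ and $\gamma_{\rho1}$ when $z_{t+1}=1$. Hence the inequalities $\gamma_\rho\ge0$ can be added as cuts in order of decreasing $t$. □

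### 2.3. Earlier work

Vielma [17] generalizes the projections of [4]. Conforti, Di Summa and Faenza [6] show that the convex hull of a union of two polytopes may have no small description without additional variables. That obstacle is absent here, since all our formulations have $O(N)$ rows.

The closest work on the effect of lifting is by Bodur, Dash and Günlük [3]. They show that split cuts in an extended formulation can be stronger than split cuts in its projection. They compare closures, whereas we bound the size of entire branch-and-cut proofs, for the standard lifting (1).

As for proof size, Dash [8] proves bounds of the form $2^{N^{\Omega(1)}}$ for split cuts, building on Pudlák [15]. Gläser and Pfetsch [10] prove $2^{\Omega(N^{1/6-\epsilon})}$ for general branching. These results concern pure 0–1 programs with small coefficients. Dadush and Tiwari [7] obtain about $2^N/N$ for a compact mixed-integer program, for trees that branch on the integer variables and use no cuts involving the continuous ones. Theorems 1 and 2 give a linear exponent for general branching and such cuts together, on standard scheduling and routing models.

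Our method borrows several ideas. Locating an inference that fails on an intermediate number of almost feasible points goes back to Haken [13] and to Ben-Sasson and Wigderson [2]. Conservation laws on expanders were used by Urquhart [16]. Hadarean, Horn and King [12] count infeasible subsystems, as Definition 1 does, but for a fixed set of inequalities.

## 3. Working in the original space of variables: a lower-bound method

Throughout, $K=3h$ for a positive integer $h$, and $[K]=\{1,\dots,K\}$.

### 3.1. Balanced inequalities

**Definition 2.** A *critical family* assigns to each outcome $\omega$ of a finite probability space $K$ candidates $P_1(\omega),\dots,P_K(\omega)$ with a common indicator vector. They satisfy the linear constraints of the model, the bounds and the cutoff. Each disjunction is violated by at most one of them.

An inequality is *balanced* at $\omega$ if at least $h$ of these points satisfy it and at least $h$ violate it.

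**Lemma 2.** *Suppose that, for some critical family, every linear inequality in $(s,z)$ is balanced with probability at most $\varepsilon$. If $\mathcal F(R)$ has $\nu$ variables, then every proof for it has size at least*
$$\frac{2^{-|R|}}{2(\nu+1)\varepsilon}.$$

*Proof.* By Helly's theorem and Motzkin's transposition theorem, each certificate has at most $\nu+1$ rows with a positive combination that is false everywhere. List these rows and the partial sums of the combination. The list has at most $2(\nu+1)$ entries per certificate.

We claim that at every $\omega$ some listed inequality is balanced. Descend the tree, always choosing an inequality satisfied by at least half of the $K$ points. Each row of $\mathcal F(R)$ is violated by at most one point. So we reach a certificate each of whose rows holds on at least half of the points.

Suppose that no listed inequality is balanced. Then each listed row of this certificate is violated by fewer than $h$ points. If a partial sum is violated by fewer than $h$ points, the next one is violated by fewer than $2h$. It therefore holds on more than $h$ points and, not being balanced, is violated by fewer than $h$. By induction this applies to the full sum, which is false everywhere. This contradiction proves the claim.

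The indicators in $R$ take some fixed value with probability at least $2^{-|R|}$. On this event each copy equals a fixed start time or zero. Each listed inequality then agrees on the $K$ points with a fixed inequality in $(s,z)$. A union bound over the list completes the proof. □

### 3.2. Making balanced inequalities rare

We need weights whose subset sums remain spread out after an arbitrary rescaling of groups of five.

**Lemma 3.** *For every $E$ there are positive integers $w_{e,l}$ ($e\in[E]$, $l\in[5]$) of $O(E^2)$ bits with the following property. Let $u\in\{0,1\}^{E\times5}$ be uniform and put*
$$a_e(u)=\sum_{l=1}^5w_{e,l}u_{e,l}.$$
*If $\mu\in\mathbb R^E$ has at least $m$ entries with $|\mu_e|\ge1$, then $\sum_e\mu_ea_e(u)$ lies in any given interval of length $4$ with probability at most $2^{-m/2}$.*

*Proof.* Put $w_{e,l}=2^{4+\xi_{e,l}}$, with the $\xi_{e,l}$ independent and uniform in $[2E^2]$. We first show that the following holds with positive probability:

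$$|\{k_e+\xi_{e,l}:e\in J,\ l\in[5]\}|>|J|\quad\text{for all }\emptyset\ne J\subseteq[E]\text{ and }k\in\mathbb Z^J. \tag{2}$$

Suppose that (2) fails for a set $J$ of size $j$, and label the distinct sums by elements of $[j]$. There are at most $E^jj^{5j}\le E^{6j}$ choices of $J$ and of the resulting map $J\times[5]\to[j]$.

Each choice defines a bipartite multigraph with $2j$ vertices and $5j$ edges. The number $\xi_{e,l}$ on an edge is the difference between the sum attached to its label and $k_e$. So the numbers on a spanning forest determine the others, of which there are more than $3j$. Hence (2) fails with probability at most
$$\sum_{j\ge1}E^{6j}(2E^2)^{-3j}<1.$$

Fix exponents satisfying (2). Take a set $J$ of $m$ indices with $|\mu_e|\ge1$, and put $k_e=\lfloor\log_2|\mu_e|\rfloor$. For $e\in J$, the coefficient of $u_{e,l}$ has absolute value in $[16\cdot2^\kappa,32\cdot2^\kappa)$, where $\kappa=k_e+\xi_{e,l}\ge0$.

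By (2) we can select at least $m/2$ bits whose values $\kappa$ are distinct and have the same parity. Fix all other bits. Two different assignments of the selected bits give sums that differ by at least
$$16\cdot2^\kappa-32\cdot2^\kappa\left(\tfrac14+\tfrac1{16}+\cdots\right)=\tfrac{16}{3}\,2^\kappa>4,$$
where $\kappa$ is the largest value on which they differ. So at most one assignment gives a sum in the interval. □

In our families $\omega=(\sigma,u)$, where $u$ is as in Lemma 3 and $\sigma$ is independent of $u$. Every affine function $\gamma$ of $(s,z)$ will satisfy

$$\gamma(P_k(\sigma,u))=f(u)+g(\sigma)+\sum_eM_e(\sigma)a_e(u)-F_k(\sigma) \tag{3}$$

for some functions $f,g,M_e,F_k$. Let $I(\sigma)$ be the closed interval from the $h$-th smallest to the $h$-th largest of the numbers $F_k(\sigma)$. Let $\Delta(\sigma)$ be its length.

**Lemma 4.** *Let $\gamma$ satisfy (3), and let $c>0$. Suppose that for every $\sigma'$ with $\Delta(\sigma')>0$,*

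$$\Pr_\sigma\Big[\,|M_e(\sigma)-M_e(\sigma')|\ge\tfrac12\Delta(\sigma')\text{ for at least }ch\text{ indices }e\,\Big]\ge1-2^{-ch}. \tag{4}$$

*Then each of the inequalities $\gamma\ge0$ and $\gamma>0$ is balanced with probability at most $2^{1-ch/4}$.*

*Proof.* Write the right-hand side of (3) as $G(\sigma,u)-F_k(\sigma)$. If the inequality is balanced at $(\sigma,u)$, then $\Delta(\sigma)>0$ and $G(\sigma,u)\in I(\sigma)$.

Let $\varepsilon$ be the probability of being balanced, and let $\sigma'$ be an independent copy of $\sigma$. By the Cauchy–Schwarz inequality, balance occurs at both $(\sigma,u)$ and $(\sigma',u)$ with probability at least $\varepsilon^2$.

Consider pairs with $\Delta(\sigma),\Delta(\sigma')>0$. Let $\Delta$ be the larger of the two lengths, and put $\mu_e=2(M_e(\sigma)-M_e(\sigma'))/\Delta$. By (4) and symmetry, the pairs for which fewer than $ch$ entries satisfy $|\mu_e|\ge1$ have total probability at most $2\cdot2^{-ch}$.

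Fix any other pair. The term $f(u)$ cancels in $G(\sigma,u)-G(\sigma',u)$. So balance at both outcomes confines $\sum_e\mu_ea_e(u)$ to an interval of length at most $4$ that does not depend on $u$. Lemma 3 now gives
$$\varepsilon^2\le2\cdot2^{-ch}+2^{-ch/2}\le4\cdot2^{-ch/2}.\qquad\square$$

Both constructions verify (4) by means of a standard expander.

**Lemma 5.** *There are permutations $\pi_1,\dots,\pi_{24}$ of $[K]$ such that $|\bigcup_r\pi_r(S)|\ge5h/2$ whenever $|S|=h$.*

*Proof.* A random permutation maps a given $h$-set into a given set of size below $5h/2$ with probability at most $(5/6)^h$. There are at most $64^h$ pairs of sets, and $64\,(5/6)^{24}<1$. □

## 4. Working in the original space of variables: hard instances

### 4.1. "Almost" complementary disjunctions: TSPTW

**Theorem 1.** *There are a constant $c>0$ and TSPTW instances with arbitrarily large numbers $N$ of arcs, bounded degree, one common time window and integer data of $O(N^2)$ bits, such that:*

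1. *$O(N)$ lift-and-project cuts make the lifted formulation empty;*
2. *for every $R$, every proof for $\mathcal F(R)$ has size at least $2^{cN-|R|}$.*

*Proof.* Take the weights of Lemma 3 with $E=K$, and let $W$ be their sum.

*The instance.* A *toggle* of weight $w$ from city $a$ to city $b$ consists of two further cities $x,y$ and the arcs of two paths. The path $a,x,y,b$ is "off" and the path $a,y,x,b$ is "on". The arc $(y,x)$ carries a *surcharge* $w$, and arcs not of this kind carry none. For $e\in[K]$, *block* $e$ consists of five toggles in series, with weights $w_{e,1},\dots,w_{e,5}$.

Starting at $p$, place in series one toggle of weight $W-1$ and a duplicate of each of the $5K$ block toggles. This series ends at a city $L_0$. Add cities $L_1,\dots,L_{2K}=q$, and call the gap between $L_{j-1}$ and $L_j$ *station* $j$.

Block $e$ is admitted at station $e$, where we call it *parked*, and at the stations $K+\pi_r(e)$. For each station $j$ add the following arcs:

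- the arc $(L_{j-1},L_j)$;
- for each admitted block, arcs from $L_{j-1}$ to its first city and from its last city to $L_j$;
- for admitted blocks $e<e'$, an arc from the last city of $e$ to the first city of $e'$.

The graph has bounded degree, $n=\Theta(h)$ cities and $N=\Theta(h)$ arcs. An arc with surcharge $w\ge0$ has travel time $W+w$ and cost $2W-w$. Every window is $[0,T]$, with $T=nW-1$.

A Hamiltonian path is feasible exactly when its total surcharge is at most $W-1$. This value is attained by switching on only the first toggle. The degree equations give $\sum z_{ij}=n-1$, so the cutoff is equivalent to

$$\sum t_{ij}z_{ij}\ge T+1. \tag{5}$$

*Part 1.* Let $(y_{ij},y'_{ij})$ be the copy $s^1$ of $(s_i,s_j)$ for arc $(i,j)$. Description (1) contains $y'_{ij}-y_{ij}\ge t_{ij}z_{ij}$. Consider the equations
$$\sum_jy_{ij}=s_i\quad(i\ne q),\qquad\sum_iy'_{ij}=s_j\quad(j\ne p).$$
Each holds as soon as the boundedly many indicators at its city are binary. By Lemma 1, $O(N)$ cuts derive all of them. (They are the equations behind the arc-time model of [14].) Summing over the arcs gives
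$$\sum t_{ij}z_{ij}\le s_q-s_p\le T,$$
which contradicts (5).

*Part 2: the critical family.* Let $\sigma$ send each block, independently and uniformly, to a station that admits it. Within a station, blocks are visited in increasing order. Set the block toggles according to $u$, their duplicates according to $1-u$, and the first toggle off.

The resulting Hamiltonian path has surcharge $W$. Starting at time $0$, it reaches $q$ at time $T+1$. Obtain $P_k(\sigma,u)$ by subtracting $1$ from the arrival time of every city after block $k$. This candidate satisfies the windows and the cutoff. It violates only the implication of the arc leaving block $k$. So we have a critical family.

Each indicator depends on $\sigma$ alone or on $u$ alone. The start time of a city $v$ is a function of $\sigma$, plus a function of $u$, plus
$$\sum_ea_e(u)\,[v\text{ is after block }e]-[v\text{ is after block }k].$$
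Hence (3) holds with $M_e=F_e$, where $F_e(\sigma)$ is the sum of the coefficients in $\gamma$ of the start times after block $e$.

*Part 2: condition (4).* Fix $\sigma'$ with $\Delta=\Delta(\sigma')>0$, and let $\theta$ be the midpoint of $I(\sigma')$. There are $h$ *low* blocks with $F_e(\sigma')\le\theta-\Delta/2$ and $h$ *high* blocks with $F_e(\sigma')\ge\theta+\Delta/2$.

By Lemma 5, at least $2h$ of the stations $K+1,\dots,2K$ admit both a low and a high block. Each shares an admitted block with at most $24^2$ of these stations, itself included. We can therefore select at least $h/288$ of them whose sets of admitted blocks are disjoint. In each selected station, designate one low and one high block.

Call a selected station *active* if $\sigma$ puts one designated block there alone and parks the other. These events are independent, and each has probability at least $p_0=25^{-2}2^{-22}$.

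Condition on the set of active stations and on the positions of all blocks other than their designated blocks. What remains is one independent fair coin per active station, which decides its occupant. Reveal these coins from the last active station to the first.

All parking stations precede the active ones. Hence the set of cities after the occupant $e$ of a station is known before its coin is revealed, and so is the value $F_e(\sigma)$. If this value is at least $\theta$, the low block would satisfy $|F_e(\sigma)-F_e(\sigma')|\ge\Delta/2$. Otherwise the high block would.

The number of such blocks thus dominates a binomial variable with $\lceil h/288\rceil$ trials and success probability $p_0/2$. The Chernoff bound gives (4) with an absolute constant. Since $\nu=O(N)$ and $N=\Theta(h)$, Lemmas 4 and 2 prove Part 2 for large $h$. □

### 4.2. Complementary disjunctions: job shop

We describe job shop instances through delays from a nominal timetable. A *delay system* consists of chains of nodes. Each chain has an integer window $[d^-,d^+]$, and the delays of its nodes satisfy
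$$d^-\le d_1\le d_2\le\dots\le d^+.$$
The nodes are partitioned into *pairs* $(A,B;\delta,\delta')$, with integers $\delta,\delta'$ such that $\delta+\delta'\ge2$. Each pair has an indicator $z$ and imposes
$$z=1\implies d_B\ge d_A+\delta,\qquad z=0\implies d_A\ge d_B+\delta'.$$
The pairs are numbered so that their numbers strictly increase along each chain.

**Lemma 6.** *Consider a delay system with $N$ pairs and data of absolute value at most $U$. There are an integer $T$ and a job shop instance with $O(N)$ operations, at most two per machine, and positive integer processing times $O(NU)$, with the following properties.*

1. *Each delay is a start time minus a constant, and the disjunctions are exactly the pairs.*
2. *The precedence constraints, together with makespan at most $T$, project onto the chain constraints. Replacing $T$ by $T+1$ raises every $d^+$ by one.*
3. *Integral delays satisfying the chain constraints extend to integral start times satisfying the precedence constraints with makespan at most $T$. Each start time is a constant, or a fixed delay plus a constant.*

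*Proof.* Put $\Lambda=4U+4$ and $T=(N+1)\Lambda$. Pair $k$ gets its own machine. Its operations $A$ and $B$ have the nominal intervals $[k\Lambda,k\Lambda+1]$ and $[k\Lambda+1-\delta,k\Lambda+\delta']$, whose lengths are their processing times. A delay is the actual start minus the nominal start. The two orders on the machine give the two inequalities of the pair.

Each chain becomes a job, padded with operations on private machines. The first padding operation has length $d^-$ plus the nominal start of the first node. Further ones fill the nominal gaps between consecutive nodes. The last has length $T-d^+$ minus the nominal end of the last node. All these lengths are positive, and Property 2 follows.

For Property 3, start the first padding operation at time $0$ and each other one when its predecessor ends. □

#### 4.2.1. Wires and routes

The input of our construction is a set of bits, a positive integer $W$, and a sequence of *stages*. Each stage has a nonempty list of *routes*. A route consists of at most $r$ literals and an integer *offset* of absolute value below $W$.

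Put $H=(2r+1)W$. Each bit $y$ has an *amplitude* $\eta_y\in\{3H,6H\}$. All windows below lie in $[-5H,6H]$. Thus a pair with $\delta'=12H$ must have indicator $1$, and simply imposes $d_B\ge d_A+\delta$. We call it a *link* of length $\delta$. Every pair uses two new nodes.

- **Wires.** Each bit $y$ has two chains with window $[0,\eta_y]$, the wires of the literals $\bar y$ and $y$. Their first nodes, in this order, form a pair with $\delta=\delta'=\eta_y$. Its indicator defines $y$. Their last nodes form a second such pair.
- **Products.** For specified bits $u,v$ with $\eta_u=3H$ and $\eta_v=6H$, there is a pair $(A,B;3H,0)$ with $A$ on the wire of $u$ and $B$ on the wire of $v$.
- **Hubs.** Stage $i$ lies between two chains, hub $i-1$ and hub $i$. Hubs have window $[-5H,5H]$, except that hub $0$ has $d^-=0$ and the last hub has $d^+=-1$.
- **Routes.** A route of stage $i$ with literals $\lambda_1,\dots,\lambda_t$ has chains $c_0,\dots,c_t$ with window $[-5H,5H]$. Chain $c_j$ consists of a *guard* (if $j\ge1$), an *entry* and an *exit*, in this order. The route has the following pairs:
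  - a link of length $0$ from hub $i-1$ to the entry of $c_0$;
  - for $j\ge1$, a link of length $-2H-\eta$ from the wire of $\lambda_j$, of amplitude $\eta$, to the guard of $c_j$;
  - for $j\ge1$, a *switch* $(\text{exit of }c_{j-1},\text{ entry of }c_j;\,0,8H)$;
  - a *final link* from the exit of $c_t$ to hub $i$, whose length is the offset.

Number first the opening pairs of the wires, then the product pairs and the guard links. Next come the remaining pairs of the routes, stage by stage and each route from start to end. The closing pairs of the wires come last. Order the nodes on wires and hubs accordingly, and apply Lemma 6.

**Lemma 7.** *At any point of the lifted formulation with makespan at most $T$, the following hold.*

1. *If both wire pairs of a bit have binary indicators, every node on the wire of one of its literals $\lambda$ has delay $\eta\lambda$.*
2. *Each product pair has a linear form $\Pi_{uv}$ in the lifted variables that equals $uv$ whenever this pair and the wire pairs of $u$ and $v$ have binary indicators.*
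3. *Suppose that a switch, its guard link and the wire pairs of its literal have binary indicators. If the literal is true, the switch has indicator $1$.*

*Proof.* The opening pair puts the wire of the true literal at the top of its window. The closing pair then puts the other wire at $0$. This proves Part 1.

In a product pair we therefore have $d_A=3Hu$ and $d_B=6Hv$, which forces its indicator $z$ to equal $v$. Let $\tau_A$ be the nominal start of $A$. Then $\Pi_{uv}=(s^1_A-\tau_Az)/(3H)$ equals $uv$.

For Part 3, a true literal forces the guard, and hence the entry, to be at least $-2H$. Indicator $0$ would put the preceding exit at $6H$ or more, outside its window. □

So a route whose literals are all true makes the delay grow by at least its offset from one hub to the next. Moreover, the copies make products of bits available as linear forms. The next lemma supplies points at which the original variables involve such products only through the hubs.

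**Lemma 8.** *Let $y$ be an assignment of the bits. Let $x_i$ be integers with $x_0=0$, $|x_i|\le W$ and $x_i-x_{i-1}\ge-W$. There are integral delays and binary indicators that put all nodes of hub $i$ at $x_i$ and satisfy every constraint, with two possible exceptions:*

- *the upper end of the window of the last hub;*
- *final links of routes of a stage $i$ whose literals are all true and whose offset exceeds $x_i-x_{i-1}$.*

*Each indicator is a fixed affine function of $y$. Each delay is a fixed affine function of $y$, possibly plus one fixed $x_i$.*

*Proof.* Set the wires and the product indicators as in Lemma 7, and give all links indicator $1$. On a route of stage $i$ put
$$m_j=x_{i-1}-2W\sum_{j'\le j}(1-\lambda_{j'}),$$
so that $|m_j|\le H$. Put the entry of $c_0$ at $m_0$ and the exit of $c_t$ at $m_t$. For $j\ge1$, give switch $j$ the indicator $\lambda_j$ and set
$$(\text{exit of }c_{j-1},\ \text{guard of }c_j,\ \text{entry of }c_j)=
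\begin{cases}(m_j,\,-2H,\,m_j),&\lambda_j=1,\\ (m_j+4H,\,-5H,\,m_j-4H),&\lambda_j=0.\end{cases}$$

In each chain $c_j$ all delays lie in $[-5H,5H]$, the guard is at most the entry, and entry $\le m_j\le$ exit. The switches hold with equality. The guard links hold because $\eta\ge3H$.

The final link requires $x_i\ge m_t+\text{offset}$. If some literal is false, then $m_t\le x_{i-1}-2W$, so the link holds. Otherwise $m_t=x_{i-1}$, which gives the stated exception. □

#### 4.2.2. The exponential separation

**Theorem 2.** *There are a constant $c>0$ and job shop instances with arbitrarily large numbers $N$ of disjunctions, $O(N)$ operations, at most two operations per machine and integer processing times of $O(N^2)$ bits, such that:*

1. *$O(N)$ lift-and-project cuts make the lifted formulation empty;*
2. *for every $R$, every proof for $\mathcal F(R)$ has size at least $2^{cN-|R|}$.*

*Proof.* *The instance.* Consider the directed multigraph on $[K]$ with an edge from each $i$ to each of $\pi_1(i),\dots,\pi_{24}(i)$. Take the weights of Lemma 3 for its $E=24K$ edges, and let $W$ be their sum plus one.

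Each edge $e$ has five bits $u_{e,l}$ of amplitude $3H$ and one bit $v_e$ of amplitude $6H$. There is a product pair for each $(u_{e,l},v_e)$. Define
$$\ell_i(u,v)=\sum_{e\text{ leaving }i}v_ea_e(u)-\sum_{e\text{ entering }i}v_ea_e(u).$$
Then $\sum_i\ell_i=0$, and the sum of any subset of the $\ell_i$ has absolute value below $W$.

There are $K$ stages. Stage $i$ has one route for each assignment of the at most $288$ bits of the edges at $i$. Its literals describe the assignment, and its offset is the corresponding value of $\ell_i$. Thus $N=\Theta(h)$.

*Part 1.* Impose makespan at most $T$. Let $D_0$ be the delay of the first node of hub $0$. For $i\ge1$, let $D_i$ be the delay of the last node of hub $i$ that belongs to stage $i$. Obtain a linear form $\hat\ell_i$ from $\ell_i$ by replacing each product $u_{e,l}v_e$ with its form $\Pi$.

By Lemma 7, the inequality
$$D_i-D_{i-1}\ge\hat\ell_i \tag{6}$$
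holds whenever the routes of stage $i$, and the wire and product pairs of its bits, have binary indicators. Indeed, one of these routes then has only true literals. The number of indicators involved is bounded, so Lemma 1 derives all inequalities (6) with $O(N)$ cuts.

Their sum is $D_K\ge D_0$, which contradicts $D_0\ge0$ and $D_K\le-1$. In particular, $\mathrm{OPT}\ge T+1$. Lemma 8 with $x_i=\ell_1+\dots+\ell_i$ gives a schedule of makespan $T+1$ for every $(u,v)$. Hence $\mathrm{OPT}=T+1$, and the constraint we imposed is the cutoff.

*Part 2.* Let $\sigma=v$ be uniform. Define $P_k(v,u)$ by Lemmas 8 and 6, with makespan $T$ and
$$x_i=\ell_1+\dots+\ell_i-[i\ge k].$$
Its indicators are those of the schedule just described, so it is a candidate. Since $x_K=-1$, all windows hold. The only violated constraint is one final link of stage $k$. So we have a critical family.

By Lemma 8, the value of an affine function $\gamma$ at $P_k$ is an affine function of $(u,v)$ plus $\sum_i\alpha_ix_i$, for constants $\alpha_i$. Put $F_j=\sum_{i\ge j}\alpha_i$. Then
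$$\sum_i\alpha_ix_i=\sum_jF_j\ell_j-F_k=\sum_{e=(i,j)}(F_i-F_j)\,v_e\,a_e(u)-F_k.$$
Thus (3) holds with $M_e(v)=(F_i-F_j)v_e$. Neither $F_k$ nor $\Delta$ depends on $v$.

By Lemma 5, at least $h/2$ edges lead from the $h$ vertices with smallest $F$ to the $h$ vertices with largest $F$. Such an edge satisfies $|M_e(v)-M_e(v')|\ge\Delta$ whenever $v_e\ne v'_e$. For fixed $v'$, these events are independent and have probability $1/2$. The Chernoff bound gives (4), and Lemmas 4 and 2 complete the proof. □

**Observation 2.** Each machine in these instances has at most one disjunction. Any bound deduced from a single machine and the current time windows is therefore a lift-and-project cut. So Theorem 2 also covers single-machine propagation rules such as edge finding.

#### 4.2.3. Small processing times

The large weights allowed us to handle arbitrary branching. If branching is on single indicators, a known lower bound can replace them.

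The *clique–coloring formula* on $n$ vertices has bits $a_{iv}$, $b_{vc}$ and $g_{vv'}=g_{v'v}$. Here $v,v'\in[n]$, $i\in[\kappa]$, $c\in[\kappa-1]$ and $\kappa=\lfloor\frac18(n/\log_2n)^{2/3}\rfloor$. Its clauses are:

- $\bigvee_va_{iv}$ for each $i$, and $\bigvee_cb_{vc}$ for each $v$;
- $\bar a_{iv}\vee\bar a_{jv'}$ for $(i,v)\ne(j,v')$ with $i=j$ or $v=v'$;
- $\bar a_{iv}\vee\bar a_{jv'}\vee g_{vv'}$ for $i\ne j$ and $v\ne v'$;
- $\bar b_{vc}\vee\bar b_{v'c}\vee\bar g_{vv'}$ for $v\ne v'$.

The formula is unsatisfiable. A *semantic refutation* is a sequence of linear inequalities that ends in a false one. Each must be implied, over 0–1 points, by one clause or by at most two earlier inequalities.

We use the following consequence of the interpolation theorem of Filmus, Hrubeš and Lauria [9] and the circuit lower bound of Pudlák [15]: *every semantic refutation of this formula has length $2^{n^{\Omega(1)}}$.* The upper bound below uses the known reduction of this formula to the pigeonhole principle by means of products; see [11].

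**Theorem 3.** *There are job shop instances with arbitrarily large numbers $N$ of disjunctions, $O(N)$ operations, at most two operations per machine and integer processing times at most $N^{O(1)}$, such that:*

1. *$N^{O(1)}$ lift-and-project cuts make the lifted formulation empty;*
2. *every branch-and-cut proof for the projected formulation that branches on single indicators, and derives each cut from a covering pair, has $2^{N^{\Omega(1)}}$ nodes and cuts in total.*

*Proof.* Use one stage, with $W=1$ and $r=n$. Each clause gives a route of offset $0$ whose literals are the negations of those of the clause. The bits $a_{iv}$ have amplitude $3H$, and the others have amplitude $6H$. There is a product pair for each $(a_{iv},b_{vc})$, with form $\Pi_{ivc}$. Both $N$ and the processing times are polynomial in $n$.

Every assignment falsifies a clause, so Lemma 7 excludes makespan $T$. Lemma 8 with $x_1=0$ gives makespan $T+1$. Hence $\mathrm{OPT}=T+1$.

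*Part 1.* Along each route, derive successively
$$d(\text{entry of }c_j)+5H\sum_{j'\le j}(1-\lambda_{j'})\ge0.$$
The case $j=0$ follows from the first link. If $\lambda_j=0$, the inequality follows from the window. If $\lambda_j=1$, it follows from the preceding one by Lemma 7. So each step takes $O(1)$ cuts, by Lemma 1.

The final link now gives $5H\sum_j(1-\lambda_j)\ge1$. Replacing one coefficient $5H$ by $1$ is a lift-and-project cut. Doing this for each literal yields the usual linear inequality of the clause.

Next, Lemmas 1 and 7 derive each of the following with $O(1)$ cuts:
$$\Pi_{ivc}\ge0,\qquad\Pi_{ivc}\ge a_{iv}+b_{vc}-1,\qquad\Pi_{ivc}+\Pi_{jv'c}\le1\quad\text{for }(i,v)\ne(j,v').$$
The last inequality uses at most two clauses, each with at most three literals.

A cut on $a_{iv}$ then gives $\sum_c\Pi_{ivc}\ge a_{iv}$. We also derive $\sum_{i,v}\Pi_{ivc}\le1$, adding one term at a time by Lemma 1. If the new term is $0$, the preceding inequality applies. If it is $1$, the pairwise inequalities make all other terms vanish. Summation gives the contradiction
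$$\kappa\le\sum_{i,v,c}\Pi_{ivc}\le\kappa-1.$$

*Part 2.* Lemmas 8 and 6, with $x_1=-1$, give an affine map from assignments to candidates. Substitute this map into a proof with $L$ nodes and cuts. Each row of the projected formulation becomes an inequality that either holds for all assignments or is implied by one clause.

Consider a cut. For each member of its covering pair, Farkas' lemma gives a nonnegative combination of $O(N)$ current rows that, together with this member, implies the cut. The two combinations therefore imply the cut at every candidate. Each can be built by adding one row at a time. Likewise, each leaf yields a false combination of $O(N)$ rows.

Read an inequality at a node as "this inequality holds, or a branching decision leading here fails". The decisions fix single indicators, so on 0–1 assignments this statement is a linear inequality with a large coefficient. Each leaf yields the statement that one of its decisions fails. The statements of two siblings imply that of their parent, and the statement at the root is false.

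We obtain a semantic refutation of length $O(NL)$. Hence $L\ge2^{N^{\Omega(1)}}$. □

## 5. Conclusions

The projections of [4] preserve the continuous relaxation, but they discard the products of indicators and start times that later cuts could use. For the job shop and the TSPTW, this can turn a proof of linear size into one whose exponent is within a constant factor of that of enumeration. Cuts, branching and bound reductions in the original variables cannot repair the loss.

These are worst-case results, and they do not predict behavior on benchmark instances. The constants are far from practical, and Theorems 1 and 2 concern a gap of one unit in very large numbers. We leave open whether the separation holds for the TSPTW with polynomially bounded data, and whether the exponent in Theorem 3 can be made linear.
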